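# Prudent Learning with Decidable Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *language learning in the limit*, a learner is *prudent* if it learns every language that it conjectures. Berger et al. (2020a) study learners which output only programs for characteristic functions ($C$-indices), and remark that this is similar to learning an indexable family. The difference is that such a learner may learn only part of the family it conjectures. For explanatory learning, we determine when the similarity can be improved to an equivalence.

It can for full-information, partially set-driven, set-driven and transductive learners, all of which can be made prudent. It cannot for iterative learners. We construct a class of regular languages which is iteratively learnable using only $C$-indices, while each of its iteratively learnable superclasses has a $\Pi^1_1$-hard index set. This persists if the learner of the superclass has a counter and may store $m(n)$ of the first $n$ data, provided that $n-m(n)$ is unbounded. The condition on $m$ is exact. Thus, prudence can raise the worst-case number of stored examples from $0$ to $n-O(1)$, even if the prudent learner may output enumerators.

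Finally, we show that, for iterative learners with decidable hypotheses, having a prudent learner with enumerators and having a learnable indexable superclass are incomparable properties.

**Keywords:** language learning in the limit, inductive inference, characteristic index, prudence, iterative learning

## 1. Introduction

In *inductive inference*, an algorithm receives the elements of an unknown language one at a time, and after each of them it guesses a description of the language. Following Gold (1967), it *learns* the language if its guesses settle on one correct description, whatever the order of the data. The intermediate guesses are unconstrained. For instance, a learner for the finite sets may briefly guess the set of all numbers, although it cannot learn that set.

Osherson, Stob and Weinstein (1982) call a learner *prudent* if it never behaves in this way. Fulk (1990) proved that every learner with full information can be made prudent when hypotheses are enumerators ($W$-indices). Consequently, each learnable class lies inside a learnable class that can be listed effectively. Kurtz and Royer (1988) and Jain, Stephan and Ye (2009) treat other notions of convergence.

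Berger et al. (2020a) replace enumerators by decision procedures (*$C$-indices*). They compare the resulting criteria for full-information ($\mathbf G$), partially set-driven ($\mathbf{Psd}$), set-driven ($\mathbf{Sd}$), iterative ($\mathbf{It}$) and transductive ($\mathbf{Td}$) learners. Their strictest requirement, $\tau(\mathbf{CInd})$, asks for a $C$-index on every input. They liken it to the learning of *indexable families* (Angluin, 1980; see also Berger et al., 2020b), because the conjectures of such a learner form an indexable family of which it learns a subclass. We ask whether the learner can be chosen to learn the whole family.

For four of the five modes the answer is yes (Theorems 3 to 5). Our main result, Theorem 6, is that it is no for iterative learners, which see only the current datum and their previous hypothesis. We give a class $\mathcal L$ of regular languages which has an iterative $\tau(\mathbf{CInd})$-learner, but which is contained in no iteratively learnable class with an arithmetical, or even $\Sigma^1_1$, index set. In particular, Fulk's theorem fails for iterative learning, also with $W$-indices.

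Additional example memory does not help until almost everything is stored. Give an iterative learner a counter and room for $m(n)$ examples after $n$ steps. Then $\mathcal L$ can be learned prudently if and only if $n-m(n)$ is bounded from above (Corollary 7). The construction also gives a class that is iteratively learnable from all hyperarithmetical texts, but not from all texts (Corollary 8). With full information, computable texts already determine which classes are learnable (Blum and Blum, 1975; see also Case, 1999). Two further examples, Theorems 9 and 10, complete the map in Figure 1.

$$
\begin{array}{ccc}
&\text{learnable with }C\text{-indices only}&\\
\qquad\qquad\nearrow&&\nwarrow\qquad\qquad\\
\begin{array}{c}\text{contained in an indexable}\\ \text{family so learnable}\end{array}&&\begin{array}{c}\text{so learnable, and prudently}\\ \text{learnable with }W\text{-indices}\end{array}\\
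\qquad\qquad\nwarrow&&\nearrow\qquad\qquad\\
&\text{prudently learnable with }C\text{-indices}&
\end{array}
$$

**Figure 1.** Arrows are inclusions. For $\mathbf G$, $\mathbf{Psd}$, $\mathbf{Sd}$ and $\mathbf{Td}$, the four notions coincide. For $\mathbf{It}$, all inclusions are proper and the two middle notions are incomparable.

Our positive results adapt Fulk's idea of abandoning a conjecture once its presumed locking sequence is refuted. His construction enlarges abandoned conjectures, which a decision procedure cannot do on numbers it has already rejected. We truncate them instead.

The closest earlier work on the negative side is that of Lange and Zeugmann (1996). They show that the hypothesis space matters in iterative learning of indexable families. This does not settle prudence, since a prudent learner may enlarge the class at will. Bounded example memory, and the counting argument behind our Lemma 2, go back to them and to Case et al. (1999). Counters are due to Case and Moelius (2008). We know of no earlier lower bound on the memory needed for prudence.

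Section 2 fixes the notation. Section 3 contains the positive results, Section 4 the lower bound, and Section 5 the remaining separations.

## 2. Preliminaries

We follow Rogers (1987) for computability theory and Berger et al. (2020a) for learning criteria.

### 2.1 Notation and Learning Criteria

Let $(\varphi_e)_{e\in\mathbb N}$ be an acceptable numbering and $W_e$ the domain of $\varphi_e$. If $\varphi_e$ is total and $\{0,1\}$-valued, then $e$ is a *$C$-index* of $C_e=\{x\mid\varphi_e(x)=1\}$. From a finite set $D$ we can compute a $C$-index $\mathrm{ind}(D)$ of $D$. The injective computable function $\mathrm{pad}$ satisfies $\varphi_{\mathrm{pad}(e,n)}=\varphi_e$.

We write $X{\upharpoonright}n$ for $X\cap[0,n)$ and put $\max\emptyset=0$. Finite objects are identified with their codes, and numbers with binary words. An *indexable family* is a class $\{C_e\mid e\in I\}$, where $I$ is a computably enumerable set of $C$-indices. The *index set* of a class $\mathcal M$ is $\{e\mid W_e\in\mathcal M\}$.

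A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. Concatenation is written as juxtaposition. Learners are partial computable functions. After a finite sequence $\sigma$,

- a $\mathbf G$-learner receives $\sigma$;
- a $\mathbf{Psd}$-learner receives $\mathrm{content}(\sigma)$ and $|\sigma|$;
- an $\mathbf{Sd}$-learner receives $\mathrm{content}(\sigma)$;
- an $\mathbf{It}$-learner receives its previous hypothesis and the last datum;
- a $\mathbf{Td}$-learner receives the last datum only, and may answer "?" to keep its hypothesis.

A learner *$\mathbf{Ex}_W$-learns* $L$ if, on every text for $L$, its hypotheses are defined and converge to some $e$ with $W_e=L$. For *$\mathbf{Ex}_C$-learning*, $e$ has to be a $C$-index of $L$. In either case we say that $e$ *names* $L$. The requirement $\tau(\mathbf{CInd})$ says that, on all texts, every hypothesis is defined and is a $C$-index (or "?" in mode $\mathbf{Td}$). Square brackets around a criterion denote the collection of classes learnable under it.

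A learner is *prudent* if every hypothesis other than "?" that it outputs, on any sequence, names a language that it learns. For a mode $\beta$ we use the following collections.

- $[\mathbf{PrudTxt}\beta\mathbf{Ex}_W]$ contains the classes learned by a prudent $\mathbf{Ex}_W$-learner.
- $[\mathbf{PrudTxt}\beta\mathbf{Ex}_C]$ contains the classes learned by a prudent $\mathbf{Ex}_C$-learner obeying $\tau(\mathbf{CInd})$.
- $[\mathbf{IndTxt}\beta\mathbf{Ex}_C]$ contains the subclasses of the indexable families in $[\tau(\mathbf{CInd})\mathbf{Txt}\beta\mathbf{Ex}_C]$.

A prudent learner learns exactly the languages that it conjectures. Hence

$$[\mathbf{PrudTxt}\beta\mathbf{Ex}_C]\subseteq[\mathbf{IndTxt}\beta\mathbf{Ex}_C]\subseteq[\tau(\mathbf{CInd})\mathbf{Txt}\beta\mathbf{Ex}_C].\tag{1}$$

The other inclusions in Figure 1 follow by translating $C$-indices injectively into $W$-indices.

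Let $m\colon\mathbb N\to\mathbb N$ be any function. After $n$ steps, an *$m$-memory learner* is in a *configuration* $(e,D,n)$, where $e$ is its hypothesis and $D$ is a set of at most $m(n)$ stored examples. Initially, $D$ is empty. From the configuration and the next datum $x$, it computes a configuration $(e',D',n+1)$ with $D'\subseteq D\cup\{x\}$. Every iterative learner is an $m$-memory learner for $m=0$.

For a fixed such learner, we write $\sigma\equiv\sigma'$ if the two sequences lead to the same configuration. The learner then behaves identically on all their continuations. We call $m$ *lossy* if $n-m(n)$ is not bounded from above. For example, $m(n)=n-\lfloor\log_2(n+1)\rfloor$ is lossy.

### 2.2 Normal Forms and Tools

We describe iterative learners by a finite memory object $D$, a total computable rule for updating it, and a computable $C$-index $f(D)$. The actual hypothesis is $\mathrm{pad}(f(D),D)$, from which $D$ can be recovered. Such a learner obeys $\tau(\mathbf{CInd})$, and it converges exactly when $D$ stabilizes. Our learners ignore pauses. To *store* a datum is to add it to $D$, and to *drop* it is to leave $D$ unchanged.

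The next two lemmas hold for both kinds of indices. The first is the locking sequence argument of Blum and Blum (1975).

**Lemma 1.** *Let $\emptyset\ne R\subseteq\mathbb N\cup\{\#\}$, and let $g$ learn $L=\mathrm{content}(\sigma)\cup(R\setminus\{\#\})$. There is $\tau\in R^*$ such that $g$ has the same hypothesis after all $\sigma\tau w$ with $w\in R^*$, and this hypothesis names $L$.*

*Proof.* If no $\tau$ fixes the hypothesis, extend $\sigma$ alternately by a word over $R$ that causes a mind change and by the next element of $R$. This gives a text for $L$ on which $g$ does not converge. The fixed hypothesis names $L$, because $\sigma\tau$ can be continued within $R$ to a text for $L$. ∎

**Lemma 2.** *Let $m$ be lossy, $R\subseteq\mathbb N$ infinite and $F$ finite. Suppose that an $m$-memory learner learns $\mathrm{content}(\sigma)\cup R$. Then there are $w,w'\in R^*$ and $y\in\mathrm{content}(w)\setminus(F\cup\mathrm{content}(w'))$ with $\sigma w\equiv\sigma w'$.*

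*Proof.* Take $\tau$ from Lemma 1 and let $\ell=|\sigma\tau|$. Choose $n$ with $k:=n-\ell>m(n)$. Let $X\subseteq R\setminus(F\cup\mathrm{content}(\tau))$ have $N$ elements.

There are $\binom Nk$ strictly increasing words $u\in X^k$. The configurations after the sequences $\sigma\tau u$ agree in hypothesis and counter, so there are at most $(\ell+N+1)^{k-1}$ of them. For large $N$, two different such words $u,u'$ give the same configuration. Put $w=\tau u$ and $w'=\tau u'$, and let $y$ occur in $u$ but not in $u'$. ∎

A *tree* is a nonempty subset of $\mathbb N^*$ closed under prefixes. It is *well-founded* if it has no infinite path. We fix uniformly decidable trees $(U_e)_{e\in\mathbb N}$ with the following properties.

- **(T1)** The set $\{e\mid U_e\text{ is well-founded}\}$ is $\Pi^1_1$-complete.
- **(T2)** Some $U_e$ has an infinite path, but no hyperarithmetical one.
- **(T3)** If $\rho$ lies on an infinite path of $U_e$, then so does $\rho n$ for infinitely many $n$.

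Trees with (T1) and (T2) exist by classical theorems of Kleene (see Rogers, 1987, Chapter 16). To obtain (T3), replace each tree by the set of all $(\langle i_1,j_1\rangle,\dots,\langle i_d,j_d\rangle)$ such that $(i_1,\dots,i_d)$ belongs to it.

## 3. Prudence without Loss of Learning Power

This section shows that the inclusions in (1) are equalities in all modes but $\mathbf{It}$. Three of these modes share a truncation, which we describe first.

Let $h$ be a $\mathbf{Psd}$- or $\mathbf{Sd}$-learner obeying $\tau(\mathbf{CInd})$. Put $\hat h(D,t)=h(D,t+|D|)$ in the first case and $\hat h(D,t)=h(D)$ in the second. Then $\hat h$ is total and all its values are $C$-indices. Below, $e$ ranges over these values.

For $n\le s$, call $(e,n,s)$ *flat* if

$$\hat h(D,t)=e\quad\text{whenever }C_e{\upharpoonright}n\subseteq D\subseteq C_e{\upharpoonright}s\text{ and }n\le t\le s.$$

Flatness is decidable, and it is preserved when the interval $[n,s]$ shrinks. Call $(e,n)$ *locked* if $(e,n,s)$ is flat for all $s\ge n$. By Lemma 1 with $R=L\cup\{\#\}$, every language $L$ learned by $h$ equals $C_e$ for some locked $(e,n)$.

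If $(e,n,n)$ is flat, define

$$P(e,n)=\bigcup\{C_e{\upharpoonright}s\mid (e,n,s)\text{ is flat}\}.$$

A number $x$ lies in $P(e,n)$ exactly if $x\in C_e$ and $(e,n,\max\{n,x+1\})$ is flat. So we can compute a $C$-index $p(e,n)$ of $P(e,n)$. This set is $C_e$ if $(e,n)$ is locked, and is finite otherwise.

A partially set-driven learner has the time to discover the finite truncations and learn them separately. We need to check that they do not interfere with the other languages.

**Theorem 3.** *We have $[\tau(\mathbf{CInd})\mathbf{TxtGEx}_C]=[\mathbf{PrudTxtPsdEx}_C]$.*

*Proof.* The inclusion from right to left is clear. Berger et al. (2020a, Theorem 3) prove $[\tau(\mathbf{CInd})\mathbf{TxtGEx}_C]=[\tau(\mathbf{CInd})\mathbf{TxtPsdEx}_C]$, so we may start from a $\mathbf{Psd}$-learner $h$.

A *stump* is the empty set or a set $C_e{\upharpoonright}s$ such that, for some $n$, the triple $(e,n,s)$ is flat and $(e,n,s+1)$ is not. The codes of stumps can be enumerated. With $e=\hat h(D,t)$, let

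$$h'(D,t)=\begin{cases}\mathrm{ind}(D),&\text{if }D\text{ is enumerated as a stump within }t\text{ steps};\\ p(e,n),&\text{else, if }n\le t\text{ is least with }(e,n,t)\text{ flat};\\ \mathrm{ind}(\emptyset),&\text{if there is no such }n.\end{cases}$$

Every conjecture of $h'$ is a stump or a set $C_e$ with $(e,n)$ locked, and $h'$ learns all stumps. It therefore suffices to show that $h'$ learns $L=C_e$ whenever $(e,n)$ is locked and $L$ is not a stump. Take $n$ least for this $e$.

Only finitely many stumps $S$ satisfy $L{\upharpoonright}n\subseteq S\subseteq L$. Indeed, let such an $S$ arise from $(e',n',s)$. If $s<n$, then $S\subseteq[0,n)$. Otherwise, $e'=\hat h(S,s)=e$. Since $(e,n')$ is not locked, we then have $n'<n$ and $S=P(e,n')$.

These stumps are proper subsets of $L$. So, on a text for $L$, the content eventually includes $L{\upharpoonright}n$ and is never again a stump. For large $t$, the value of $\hat h$ is $e$, and $n$ is least with $(e,n,t)$ flat. Thus, $h'$ converges to $p(e,n)$, which names $L$. ∎

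A set-driven learner cannot wait for a stump to be enumerated. Instead, we make it keep a truncation as long as the data fit.

**Theorem 4.** *We have $[\tau(\mathbf{CInd})\mathbf{TxtSdEx}_C]=[\mathbf{PrudTxtSdEx}_C]$.*

*Proof.* Let $h$ be an $\mathbf{Sd}$-learner obeying $\tau(\mathbf{CInd})$. Given $D$, put $e=h(D)$. Say that $n$ *fits* $D$ if $(e,n,n)$ is flat and $C_e{\upharpoonright}n\subseteq D\subseteq P(e,n)$. Let $h'(D)=p(e,n)$ for the least $n\le 1+\max D$ that fits $D$. If there is none, let $h'(D)=\mathrm{ind}(D)$.

In the second case, $h'$ learns $D$. In the first case, consider a finite $D'$ with $D\subseteq D'\subseteq P(e,n)$. Then $h(D')=e$ and $n$ fits $D'$. Any smaller number that fits $D'$ would also fit $D$. Hence $h'(D')=p(e,n)$, and $h'$ learns $P(e,n)$. This shows that $h'$ is prudent.

Now let $h$ learn $L$. If $L$ is finite and $e=h(L)$, then $h'(L)$ is $\mathrm{ind}(L)$ or names a set $P(e,n)$ with $L\subseteq P(e,n)\subseteq C_e=L$.

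If $L$ is infinite, write $L=C_e$ with $(e,n)$ locked and $n$ least for $e$. On a text for $L$, eventually $h$ outputs $e$, the number $n$ fits the content $D$, and $n\le1+\max D$. Each $n'<n$ eventually fails to fit, because $P(e,n')$ is finite or undefined. So $h'$ converges to $p(e,n)$. ∎

For transductive learners, it is enough to truncate at the first conflicting datum.

**Theorem 5.** *We have $[\tau(\mathbf{CInd})\mathbf{TxtTdEx}_C]=[\mathbf{PrudTxtTdEx}_C]$.*

*Proof.* Let $h$ be a $\mathbf{Td}$-learner obeying $\tau(\mathbf{CInd})$. If $h(\#)\ne{?}$, then $h$ learns at most $C_{h(\#)}$, and a constant learner suffices.

Otherwise, for each hypothesis $e$ of $h$, compute a $C$-index $q(e)$ of

$$Q(e)=\{x\in C_e\mid h(y)\in\{e,?\}\text{ for all }y\in C_e\text{ with }y\le x\}.$$

Let $h'(x)=q(e)$ if $h(x)=e$ and $x\in Q(e)$, and let $h'(x)={?}$ in all other cases. If $h'$ ever outputs $q(e)$, it does so on an element of $Q(e)$, and it outputs no other index on $Q(e)$. Thus, $h'$ is prudent.

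Let $h$ learn $L$. A text repeating each element infinitely often shows that $h$ outputs exactly one index $e$ on $L$, and that $C_e=L$. Then $Q(e)=L$, and $h'$ learns $L$. ∎

## 4. The Memory Needed for Prudence

We turn to the main result. Inside a large language $L$, we place one infinite sublanguage for each node of a tree. While learning the sublanguage of a node, a learner with lossy memory forgets elements $y_0,y_1,\dots$. We omit $y_0,\dots,y_n$ from all sublanguages in the subtree of the $n$-th child.

Along an infinite path, we can then present all of $L$ while the learner keeps conjecturing sublanguages. On the other hand, retaining any single $y_n$ rules out all but finitely many children. For a well-founded tree, König's lemma turns this into an iterative learner.

**Theorem 6.** *There is a class $\mathcal L\in[\tau(\mathbf{CInd})\mathbf{TxtItEx}_C]$ of infinite regular languages with the following property. If $m$ is lossy and an $m$-memory learner $\mathbf{Ex}_W$- or $\mathbf{Ex}_C$-learns a class $\mathcal M\supseteq\mathcal L$, then the index set of $\mathcal M$ is $\Pi^1_1$-hard.*

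*Proof.* For $a,e\in\mathbb N$, define the *block*

$$L_{a,e}=1^a\,0\,1^e\,0\,1^*\,0\,1^*.$$

It is the disjoint union of the *columns* $R_\rho=1^a01^e01^{\langle\rho\rangle}01^*$, where $\rho\mapsto\langle\rho\rangle$ is a computable bijection from $\mathbb N^*$ to $\mathbb N$. We suppress $a$ and $e$ on objects belonging to a block.

Let $z_0,z_1,\dots$ list the block and $r_{\rho,0},r_{\rho,1},\dots$ list $R_\rho$, both in increasing order. For a finite set $Y$, let $[x]_Y$ be the empty sequence if $x\in Y$, and the one-element sequence $(x)$ otherwise.

We read $\varphi_a(\sigma)$ as the configuration of a learner after $\sigma$. For nodes $\rho\in U_e$, a partial computable recursion defines sequences $v_\rho$ and finite sets $Y_\rho$. At the root, both are empty. Once they are defined at $\rho$, put $v_{\rho,0}=v_\rho$ and $Y_{\rho,0}=Y_\rho$, and do the following for $n=0,1,\dots$.

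1. Search for $w,w'\in(R_\rho\setminus Y_{\rho,n})^*$ and $y\in\mathrm{content}(w)\setminus\mathrm{content}(v_{\rho,n}w')$ such that
$$\varphi_a(v_{\rho,n}w){\downarrow}=\varphi_a(v_{\rho,n}w'){\downarrow}.$$
2. With the first such triple found, put $w_{\rho,n}=w$, $y_{\rho,n}=y$ and
$$Y_{\rho,n+1}=Y_{\rho,n}\cup\{y\},\qquad v_{\rho,n+1}=v_{\rho,n}\,w'\,[r_{\rho,n}]_{Y_{\rho,n+1}}.$$
3. If the child $\rho'=\rho n$ belongs to $U_e$, put
$$Y_{\rho'}=Y_{\rho,n+1},\qquad v_{\rho'}=v_{\rho,n+1}\,[z_{|\rho|}]_{Y_{\rho'}}.$$

The block is *complete* if all these searches end. Whenever $v_\rho$ is defined, let $B_\rho=\mathrm{content}(v_\rho)\cup R_\rho$.

By induction, each sequence $v$ avoids the corresponding set $Y$, and $Y_\rho$ lies in the columns of proper prefixes of $\rho$. Therefore $B_\rho\cap Y_\rho=\emptyset$. Whenever the objects involved are defined, it follows that

$$y_{\rho,n}\notin B_{\rho'}\quad\text{if }\rho'\text{ extends or equals }\rho i\text{ for some }i\ge n.\tag{2}$$

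Moreover, $y_{\rho,0},y_{\rho,1},\dots$ are distinct elements of $R_\rho$.

Let $\mathcal L$ consist of all defined sets $B_\rho$ of all blocks, together with all complete blocks $L_{a,e}$ for which $U_e$ is well-founded. All these languages are infinite and regular.

**Claim 1.** *The class $\mathcal L$ lies in $[\tau(\mathbf{CInd})\mathbf{TxtItEx}_C]$.*

*Proof.* Let $D$ be a finite nonempty subset of a block $L_{a,e}$. A *certificate* for $D$ is a finite tree $V\subseteq U_e$ together with numbers $n(\rho)$ such that, for each $\rho\in V$,

- $B_\rho$ is defined and $D\not\subseteq B_\rho$;
- $y_{\rho,n(\rho)}$ is defined and lies in $D$;
- every $\rho i\in U_e$ with $i<n(\rho)$ lies in $V$.

If $D$ has a certificate, then no defined $B_{\rho'}$ contains $D$. For $\rho'\in V$, this is the first condition. Otherwise, the shortest prefix of $\rho'$ outside $V$ has the form $\rho i$ with $\rho\in V$ and $i\ge n(\rho)$, and (2) applies.

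The learner $h$ keeps a finite set $D$, which is initially empty. With $t=\max D$, it follows the first applicable rule.

- **(A)** Suppose that $D$ has a certificate with code at most $t$, all of whose objects are computed within $t$ steps. Conjecture the block containing $D$, and drop every datum.
- **(B)** Suppose that $t$ lies in a column $R_\rho$, that $v_\rho$ is computed within $t$ steps, and that $\emptyset\ne D\subseteq B_\rho$. Conjecture $B_\rho$, drop data from $R_\rho$, and store all others.
- **(C)** Otherwise, conjecture $\emptyset$ and store every datum.

These conditions are decidable, and $C$-indices of the conjectures can be computed from $D$.

Consider a text for a set $B_\rho$. Rule (A) never applies. If $D$ grew forever, then $t$ would eventually lie in $R_\rho$ and exceed the time needed to compute $v_\rho$. From then on (B) would apply with $\rho$, so only finitely many more data would be stored. Hence $D$ stabilizes. Infinitely many elements of $R_\rho\setminus D$ arrive afterwards and are dropped. So the final rule is (B) with this $\rho$, and $h$ is correct.

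Now consider a text for a complete block $L_{a,e}$. If $D$ stabilizes, then new data from every column are dropped afterwards. The final rule is then (A), and $h$ is correct.

Suppose instead that $D$ grows to an infinite set $D_\infty$. Then (A) never applies. We show that $U_e$ has an infinite path.

Fix $\rho\in U_e$. If we had $D_\infty\subseteq B_\rho$, rule (B) would eventually always apply with $\rho$, and a later datum outside $B_\rho$ would be stored. Thus, $D\not\subseteq B_\rho$ from some point on. After this point, no datum from $R_\rho$ is dropped. So $D_\infty$ contains almost all of $R_\rho$, and there is a least $n(\rho)$ with $y_{\rho,n(\rho)}\in D_\infty$.

Let $V$ be the smallest tree which contains, with each $\rho$, all $\rho i\in U_e$ with $i<n(\rho)$. If $V$ were finite, it would be a certificate for all late values of $D$, and (A) would eventually apply. So $V$ is infinite. It is finitely branching, and therefore has an infinite path by König's lemma.

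Consequently, $h$ learns every complete block whose tree is well-founded. (Claim) ∎

Now let $m$ be lossy and let $g$ be an $m$-memory learner for $\mathcal M\supseteq\mathcal L$. Choose $a$ such that $\varphi_a(\sigma)$ is the configuration of $g$ after $\sigma$. In a block $L_{a,e}$, let $u_{\rho,n}$ be the concatenation of the sequences

$$w_{\rho,i}\,[r_{\rho,i}]_{Y_{\rho,i+1}}\qquad(i=0,\dots,n-1).$$

This is a sequence over $R_\rho$. It contains $y_{\rho,i}$ and $r_{\rho,i}$ for all $i<n$, since a skipped $r_{\rho,i}$ is one of $y_{\rho,0},\dots,y_{\rho,i}$. Induction on $n$, using step 1, gives

$$v_\rho\,u_{\rho,n}\equiv v_{\rho,n}.\tag{3}$$

Both configurations are defined, because $g$ learns $B_\rho$.

**Claim 2.** *For every $e$, the block $L_{a,e}$ is complete.*

*Proof.* Suppose that $v_{\rho,n}$ and $Y_{\rho,n}$ are defined. Put $\sigma=v_\rho u_{\rho,n}$, $R=R_\rho\setminus Y_{\rho,n}$ and $F=\mathrm{content}(v_{\rho,n})$. Then $\mathrm{content}(\sigma)\cup R=B_\rho\in\mathcal L$. By (3), the triple $w,w',y$ provided by Lemma 2 satisfies the search in step 1. (Claim) ∎

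**Claim 3.** *If $U_e$ has an infinite path, then $g$ does not learn $L_{a,e}$.*

*Proof.* For each $\rho\in U_e$, the sequences $v_\rho u_{\rho,n}$ are longer and longer prefixes of a text for $B_\rho$. By (3), the hypothesis of $g$ after $v_{\rho,n}$ names $B_\rho$ for almost all $n$.

Starting from the root $\rho_0$, we can thus use (T3) to choose nodes $\rho_{d+1}=\rho_dn_d$ such that $\rho_{d+1}$ lies on an infinite path and the hypothesis after $v_{\rho_d,n_d+1}$ names $B_{\rho_d}$. Let $T$ be the concatenation of the pieces

$$u_{\rho_d,n_d+1}\,[z_d]_{Y_{\rho_{d+1}}}\qquad(d=0,1,\dots).$$

All elements of $Y_{\rho_{d+1}}$ occur in the first $d+1$ pieces. Hence every $z_d$ occurs in $T$, and $T$ is a text for $L_{a,e}$.

By (3) and induction, the first $d$ pieces lead to the same configuration as $v_{\rho_d}$. After the subsequent $u_{\rho_d,n_d+1}$, the hypothesis of $g$ therefore names $B_{\rho_d}\ne L_{a,e}$. This happens for every $d$, so $g$ fails on $T$. (Claim) ∎

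If $U_e$ is well-founded, Claim 2 gives $L_{a,e}\in\mathcal L\subseteq\mathcal M$. Otherwise, Claim 3 gives $L_{a,e}\notin\mathcal M$. A $W$-index of $L_{a,e}$ can be computed from $e$, so the theorem follows from (T1). ∎

Together with Theorem 3, this determines exactly how much example memory prudence can cost.

**Corollary 7.** *For every $m\colon\mathbb N\to\mathbb N$, the following are equivalent.*

1. *The function $n-m(n)$ is bounded from above.*
2. *Every class in $[\tau(\mathbf{CInd})\mathbf{TxtGEx}_C]$ is $\mathbf{Ex}_C$-learned by a prudent $m$-memory learner obeying $\tau(\mathbf{CInd})$.*
3. *The class $\mathcal L$ of Theorem 6 is $\mathbf{Ex}_W$-learned by a prudent $m$-memory learner.*

*Proof.* Assume that $n-m(n)\le c$ for all $n$, where $c\in\mathbb N$. A learner can pad the first $c$ distinct data into its hypothesis and store all others as examples. It then knows the content and the length of its input, so it can simulate the prudent $\mathbf{Psd}$-learner of Theorem 3. The padding changes at most $c$ times. Thus, the first statement implies the second. The second implies the third by translating indices.

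For a prudent learner, $W_i$ is learned exactly if some output $j$ satisfies $W_j=W_i$. The class learned therefore has a $\Sigma^0_3$ index set. By Theorem 6, the third statement fails for lossy $m$. ∎

The texts on which the learner $h$ of Claim 1 fails on a complete block carry information about paths. This yields a second consequence.

**Corollary 8.** *There is a class of regular languages which an iterative $\tau(\mathbf{CInd})$-learner $\mathbf{Ex}_C$-learns from all hyperarithmetical texts, but which no $m$-memory learner with lossy $m$ $\mathbf{Ex}_W$-learns from all texts.*

*Proof.* Fix $e$ as in (T2), and add to $\mathcal L$ all complete blocks $L_{a,e}$. By Claims 2 and 3, no $m$-memory learner with lossy $m$ learns this class.

Suppose that $h$ fails on a text $T$ for one of the added blocks. The proof of Claim 1 gives an infinite, finitely branching tree $V\subseteq U_e$ which is arithmetical in $T$. Its leftmost infinite path is arithmetical in $T$ as well. So $T$ is not hyperarithmetical. ∎

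## 5. Prudence versus Indexability

The class of Theorem 6 has neither of the two middle properties in Figure 1. We now show that each of them can hold without the other.

In the first example, the obstacle is decidability itself. An enumerator for an unwanted language can be redirected to $\mathbb N$, whereas a decision procedure is bound by its earlier answers.

**Theorem 9.** *There is a class $\mathcal K\in[\tau(\mathbf{CInd})\mathbf{TxtItEx}_C]\cap[\mathbf{PrudTxtItEx}_W]$ of finite and cofinite sets such that no indexable family containing $\mathcal K$ is $\mathbf{TxtItEx}_W$-learnable.*

*Proof.* For $k\in\mathbb N$ and $X\subseteq\mathbb N$, let

$$I_k=\{2i\mid i<k\}\cup\{2k+1\},\qquad X^{[k]}=I_k\cup\{x+2k+2\mid x\in X\}.$$

The set $X^{[k]}$ contains neither $\{0,1\}$ nor any $I_{k'}$ with $k'\ne k$.

For $k=\langle a,b\rangle$, read $\varphi_a$ as the map from sequences to the hypotheses of a learner, and $\varphi_b(j,\cdot)$ as the characteristic function of the $j$-th member of a family. Let $\gamma(\sigma)$ be the value of $\varphi_a$ on the increasing listing of $I_k$ followed by $\sigma$, with the numbers in $\sigma$ shifted by $2k+2$. Say that $j$ *covers* $u$ if $\varphi_b(j,\cdot)$ converges and agrees with $\mathbb N^{[k]}$ on $[0,u+2k+2]$.

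Procedure $k$ performs a sequence of searches, called *phases*. Each phase is labelled *open* or *closed*. The first phase is open and searches for $y\ge1$ with

$$\gamma(0,\dots,y){\downarrow}=\gamma(0,\dots,y-1){\downarrow}.$$

The procedure then starts with the empty sequence $\sigma$ and runs the following phases for $n=1,2,\dots$.

1. (Open.) Find $j$ covering $\max(\mathrm{content}(\sigma)\cup\{y\})$.
2. (Closed.) Find $x$ with $\varphi_b(j,x+2k+2){\downarrow}=0$.
3. (Open.) Find $j'$ covering $x$.
4. (Closed.) Find $x'\ge1$ with $\gamma(\sigma x'){\downarrow}\ne\gamma(\sigma){\downarrow}$, and replace $\sigma$ by $\sigma x'n$.

Each computation step belongs to one phase, and we let the first phase last beyond step $y$. For $t>y$, let $S_{t,1},S_{t,2},\dots$ list periodically all subsets of $[0,t)$ that contain $0$ and omit $y$. For finite nonempty $E\subseteq[t,\infty)$, put $F(t,E)=S_{t,|E|}\cup E$.

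Let $\mathcal K_k$ contain

- $\mathbb N^+=\mathbb N\setminus\{0\}$, if $y$ is found;
- $\mathbb N$, if some open phase never ends;
- all sets $F(t,E)$, if a closed phase starts at step $t$ and never ends.

Define $\mathcal K=\{\mathbb N\}\cup\{X^{[k]}\mid k\in\mathbb N,\ X\in\mathcal K_k\}$.

*The learners.* We keep a finite set $D$. If $\{0,1\}\subseteq D$, we conjecture $\mathbb N$ and drop all data. Otherwise, if $D$ contains some $I_k$, take the least such $k$ and put $D'=\{x\mid x+2k+2\in D\}$. The *current* phase is the phase of procedure $k$ at step $\max D'$. We use three rules.

- **(a)** If $0\notin D'$, and $y$ is found by step $\max D'$ and lies in $D'$, conjecture $(\mathbb N^+)^{[k]}$. Drop $x+2k+2$ for all $x\ge1$.
- **(b)** If $0\in D'$ and the current phase is open, conjecture $\mathbb N^{[k]}$. Drop $x+2k+2$ if step $x$ belongs to the current or an earlier phase.
- **(c)** If $0\in D'$ and the current phase is closed and started at step $t$, conjecture $F(t,D'\cap[t,\infty))^{[k]}$.

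In all remaining cases we conjecture $\mathbb N$. Data that are not explicitly dropped are stored.

This learner learns $\mathbb N$, as it stores $0$ and $1$. Consider $X^{[k]}$ with $X\in\mathcal K_k$.

- If $X=\mathbb N^+$, everything is stored until (a) applies, and then $D$ is stable.
- If $X=\mathbb N$, then $D'$ eventually contains $0$ and a step of the last phase, and $D$ stabilizes under (b).
- If $X=F(t,E)$, then (a) never applies, and all of $E\cup\{0\}$ enters $D'$. So $D$ stabilizes, and (c) gives the correct conjecture.

For a prudent $\mathbf{Ex}_W$-learner, let the hypotheses in (b) and (c) also enumerate all of $\mathbb N$ if the current phase ever ends. Every hypothesis then names a member of $\mathcal K$, and the final hypotheses above keep their meaning.

*No indexable superclass.* Suppose that an iterative learner $g$ learns an indexable family containing $\mathcal K$, and let $k$ code both. Any $j$ found by procedure $k$ describes a set $X_j^{[k]}$.

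Every open phase ends. Otherwise, $\mathbb N^{[k]}$ would belong to the family and be learned by $g$, so the search in question would succeed.

Next, suppose that a closed phase starts at step $t$ and never ends. We show that $g$ then learns no $X^{[k]}$ with $X$ infinite and $[0,y]\subseteq X$. Assume that it does, and let $\alpha=(0,\dots,y-1)$. Since $g$ is iterative, $\alpha$ and $\alpha y$ are interchangeable. By Lemma 1, there is $\tau$ over $X\setminus\{y\}$ such that $\gamma(\alpha\tau w)$ names $X^{[k]}$ for all $w$ over $X\setminus\{y\}$.

Choose a finite nonempty $E\subseteq X\cap[t,\infty)$ which contains $\mathrm{content}(\tau)\cap[t,\infty)$ and whose size gives $S_{t,|E|}=(X{\upharpoonright}t)\setminus\{y\}$. Then

$$\mathrm{content}(\alpha\tau)\subseteq F(t,E)\subseteq X\setminus\{y\}.$$

So $g$ fails on $F(t,E)^{[k]}\in\mathcal K$, a contradiction.

It follows that phase 2 always ends, since otherwise $X_j=\mathbb N$. If phase 4 never ended, then $X_j$ and $X_{j'}$ would be distinct finite sets containing $\mathrm{content}(\sigma)\cup\{0\}$. No positive number would change the hypothesis after $\sigma$. Presenting $\sigma$, then the positive elements of either set, and then $0$ forever would give the same limit for both sets. This is impossible.

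So all phases end. The sequences $\sigma$ then converge to a text for $\mathbb N^+\in\mathcal K_k$ on which $\gamma$ changes infinitely often, a contradiction. ∎

With full information, a learnable indexable family can be learned with conjectures from the family itself (Angluin, 1980), and hence prudently. An iterative learner may have to commit to a conjecture before it can tell whether that language belongs to the family. This gives the last separation of Figure 1.

**Theorem 10.** *There is an indexable family in $[\tau(\mathbf{CInd})\mathbf{TxtItEx}_C]\setminus[\mathbf{PrudTxtItEx}_W]$.*

*Proof.* Let $A_i=\{3s+i\mid s\in\mathbb N\}$ for $i\in\{1,2\}$. Each $k$ codes a triple $(a,\sigma_1,\sigma_2)$ with $\sigma_i\in A_i^*$. We call $3k$ a *marker*, and put $\alpha_k=\sigma_2\,\sigma_1\,(3k)$ and $P_k=\mathrm{content}(\alpha_k)$. Procedure $k$ performs two searches in turn.

1. Find $n$ and $e$ with $\varphi_a(\alpha_k\#^n){\downarrow}=\varphi_a(\alpha_k\#^{n+1}){\downarrow}=e$ and $P_k\subseteq W_e$.
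2. Find $z\in W_e\setminus P_k$.

If search $i$ ends, let $s_i$ be the step at which it does. By idling, we ensure $s_1>\max P_k$ and $s_2>\max\{s_1,z\}$. Put $M_{i,k}=P_k\cup\{3s_i+i\}$ if search $i$ ends, and $M_{i,k}=P_k$ otherwise. These sets are uniformly decidable.

Our family consists of $A_1$, $A_2$, all $M_{1,k}$, and those $M_{2,k}$ for which search 2 ends. It is indexable.

The learner remembers $i=2$ if its first datum lies in $A_2$, and $i=1$ otherwise. It drops data until one outside $A_i$ appears, and stores everything from then on. As long as it has no marker, it conjectures $A_i$. If $3k$ is its least stored marker, it conjectures $M_{3-i,k}$ when it has stored an element of $A_{3-i}\setminus P_k$, and $M_{i,k}$ otherwise.

This learner learns $A_1$ and $A_2$. On a finite member of the family it converges, having stored the marker and all data from $A_{3-i}$. If the target meets $A_{3-i}\setminus P_k$, it equals $M_{3-i,k}$. Otherwise it equals $M_{i,k}$, because $P_k$ is a target only if $M_{1,k}=M_{2,k}=P_k$.

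Now assume that a prudent iterative learner $g$ $\mathbf{Ex}_W$-learns the family. Let $\varphi_a$ give its hypothesis after each sequence. By Lemma 1, there are $\sigma_i\in A_i^*$ after which no element of $A_i$ changes the hypothesis. Let $k$ code $(a,\sigma_1,\sigma_2)$.

Search 1 ends, since otherwise $P_k$ belongs to the family and $g$ learns it from $\alpha_k\#^\infty$. As $g$ is iterative, it converges on this text to the index $e$ found. We distinguish two cases.

*Case 1: Search 2 does not end.* Then $W_e=P_k$, so $g$ learns $P_k$ by prudence. However, inserting $3s_1+1$ after $\sigma_1$ in the text $\sigma_1\alpha_k\#^\infty$ does not change the limit. So $g$ does not learn $M_{1,k}$.

*Case 2: Search 2 ends.* Inserting $3s_2+2$ after $\sigma_2$ in $\alpha_k\#^\infty$ gives a text for $M_{2,k}$ on which $g$ converges to $e$. But $z\in W_e\setminus M_{2,k}$.

Both cases contradict the assumption. ∎
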